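\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\emp}{\hat{\mathcal{E}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\sh}{\operatorname{sh}}

\title{Optimistic multi-output bounds without localisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the optimistic bound of Reeve and Kab\'an for
multi-output prediction with a $(\lambda,\theta)$-self-bounding Lipschitz loss.
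We chain the square root of the loss and always approximate it from below.
Hoeffding's inequality then replaces local Rademacher complexity, concentration
for suprema, peeling and Bernstein's inequality. We also prove the entropy
estimate that the chain needs. The resulting self-contained argument improves the
logarithmic factors in the bound for every fixed $\theta<1/2$, but loses a factor
of order $\log\log(nq)$ at $\theta=1/2$, where $n$ is the sample size and $q$ the
output dimension. To remove this factor, and so obtain the theorem exactly as
stated, we quote the same inequality of Srebro, Sridharan and Tewari as the
original proof does. We do not reprove that inequality, and we record a
reservation about it.
\end{abstract}

\section{Introduction}

A generalisation bound is called optimistic if it improves as the empirical risk
decreases. Srebro, Sridharan and Tewari \cite{SST} proved bounds of this kind for
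real-valued predictors and smooth losses. Reeve and Kab\'an \cite{RK} extended
them to predictors with $q$ outputs, under a condition on the loss that is
measured in the $\ell_\infty$ norm. For many classes their bound depends only
logarithmically on $q$.

Both proofs estimate the Rademacher complexity of the predictors with empirical
risk at most $r$, for every $r$, and then call on a localisation theorem of
Bousquet \cite{Bousquet}. Later optimistic bounds for general classes
\cite{Watkins,Li} also go through local Rademacher complexity. For Gaussian data,
Zhou, Dai, Koehler and Srebro \cite{Zhou} showed that the relevant quantity is the
Lipschitz constant of the \emph{square root} of the loss. The square root of a
risk is an $L_2$ norm, and sup-norm entropy is a known tool for comparing
empirical and true $L_2$ norms; see Rudelson \cite{Rudelson} and van de Geer
\cite{vdG}. We combine these two points of view. The paper contains the following.

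\begin{itemize}
\item An elementary chaining inequality that compares the square roots of the true
and empirical risks in both directions (Proposition~\ref{prop:chain}).
\item A complete proof of a sup-norm entropy estimate in terms of Rademacher
complexity (Proposition~\ref{prop:entropy}). It condenses an argument of Rudelson
and Vershynin \cite{RV}.
\item A square-root bound (Theorem~\ref{thm:sqrt}), from which both assertions of
the theorem of Reeve and Kab\'an (Theorem~\ref{thm:main}) follow by squaring.
\end{itemize}

\subsection{Problem setting}

Let $Z=(X,Y)$ be a random element of $\X\times\Y$, and let $Z_i=(X_i,Y_i)$,
$i\in[n]=\{1,\dots,n\}$, be independent copies of it. Fix a set
$\V\subseteq\R^q$, a loss $\loss:\V\times\Y\to[0,b]$, and a non-empty class $\F$
of measurable maps $\X\to\V\cap[-\beta,\beta]^q$. The true and empirical risks of
$f\in\F$ are
\[
\risk(f)=\E\,\loss(f(X),Y),\qquad
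\emp(f)=\frac1n\sum_{i\in[n]}\loss(f(X_i),Y_i).
\]
We make the usual measurability assumptions for symmetrisation, which hold
automatically when $\F$ is countable. Logarithms are natural unless a base is
shown.

\section{The self-bounding Lipschitz condition and square roots}

\begin{defn}[\cite{RK}]
Let $\lambda>0$ and $\theta\in[0,1/2]$. The loss $\loss$ is
\emph{$(\lambda,\theta)$-self-bounding Lipschitz} if
\[
|\loss(u,y)-\loss(v,y)|\le
\lambda\max\{\loss(u,y),\loss(v,y)\}^{\theta}\,\|u-v\|_\infty
\qquad (u,v\in\V,\ y\in\Y).
\]
\end{defn}

The right-hand side depends on the size of the loss. Taking square roots removes
this dependence, and the next lemma is our only use of the condition.

\begin{lemma}\label{lem:holder}
If $\loss$ is $(\lambda,\theta)$-self-bounding Lipschitz, then for all $u,v\in\V$
and $y\in\Y$,
\[
\bigl|\sqrt{\loss(u,y)}-\sqrt{\loss(v,y)}\bigr|^{2-2\theta}
\le\lambda\|u-v\|_\infty .
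\]
\end{lemma}

\begin{proof}
Call the two square roots $s$ and $t$. We may assume that $s>t$. Then
$s(s-t)\le s^2-t^2\le\lambda s^{2\theta}\|u-v\|_\infty$. Since $1-2\theta\ge0$, we
get $(s-t)^{2-2\theta}\le s^{1-2\theta}(s-t)\le\lambda\|u-v\|_\infty$.
\end{proof}

\section{Main results}

For a class $\G$ of real functions on a set $\mathcal W$, the worst-case
Rademacher complexity is
\[
\Rad_N(\G)=\sup_{w_1,\dots,w_N\in\mathcal W}\
\E\sup_{g\in\G}\frac1N\sum_{i\in[N]}\sigma_i g(w_i),
\]
where the $\sigma_i$ are independent uniform signs. Let $\Pi\circ\F$ consist of
the functions $(x,j)\mapsto f(x)_j$ on $\X\times[q]$, for $f\in\F$. Throughout we
write
\[
N=nq,\qquad R=\Rad_N(\Pi\circ\F),\qquad
m=\min\Bigl\{\log(en),\frac1{1-2\theta}\Bigr\},\qquad
\nu=\lceil\log_2\log_2(8N)\rceil,
\]
with $1/0=\infty$. Note that $m\ge1$ and $2\le\nu\le2\log(eN)$.

Our target is the following statement. We take $n\ge3$ so that its $\log\log n$
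term is positive.

\begin{theorem}[{\cite[Theorem 1]{RK}}]\label{thm:main}
There are numerical constants $C_0,C_1$ with the following property. Let
$\beta,b\ge1$, $\lambda>0$, $\theta\in[0,1/2]$ and $\delta\in(0,1)$, let $\loss$
be $(\lambda,\theta)$-self-bounding Lipschitz, and put
\[
\Gamma=\Bigl(\lambda\Bigl(\sqrt q\,\log^{3/2}(e\beta nq)\,R
+\frac1{\sqrt n}\Bigr)\Bigr)^{\frac1{1-\theta}}
+\frac bn\bigl(\log(1/\delta)+\log\log n\bigr).
\]
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\risk(f)\le\emp(f)+C_0\Bigl(\sqrt{\emp(f)\,\Gamma}+\Gamma\Bigr).
\]
If $f^*$ minimises $\risk$ over $\F$ and $\hat f$ minimises $\emp$ over $\F$, then
with probability at least $1-\delta$,
\[
\risk(\hat f)\le\risk(f^*)+C_1\Bigl(\sqrt{\risk(f^*)\,\Gamma}+\Gamma\Bigr).
\]
\end{theorem}

We deduce it from a two-sided bound that holds for all $n\ge1$. This bound
involves neither $\beta$, nor the additive $1/\sqrt n$, nor the term
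$b\log\log n/n$.

\begin{theorem}\label{thm:sqrt}
Let $\loss$ be $(\lambda,\theta)$-self-bounding Lipschitz, let $\delta\in(0,1)$,
and for $\kappa>0$ put
\[
\gamma_\kappa=\Bigl(\kappa\,\lambda m\sqrt{q\log(eN)}\;R\Bigr)^{\frac1{1-\theta}}
+\frac{b\log(4/\delta)}n .
\]
The inequality
\begin{equation}\label{eq:sqrt}
\sup_{f\in\F}\Bigl|\sqrt{\risk(f)}-\sqrt{\emp(f)}\Bigr|\le54\sqrt{\gamma_\kappa}
\end{equation}
holds with probability at least $1-\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $\kappa=50\nu$;
\item[(b)] $\kappa=6$, given the inequality of \cite{SST} quoted as
Theorem~\ref{thm:sst} below.
\end{itemize}
\end{theorem}

Both theorems are assembled in Appendix~\ref{app:main} from
Propositions~\ref{prop:chain} and~\ref{prop:entropy}.

\subsection{Comparison with earlier proofs}\label{sec:compare}

The proof in \cite{RK} starts from the following result. Here
$\mathcal N_\infty(\epsilon,\G,\bm w)$ is the least size of an $\epsilon$-cover of
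$\G$ in the maximum distance over the points of $\bm w$.

\begin{theorem}[{\cite{SST}, in the form of \cite[Theorem 3]{RK}}]\label{thm:sst}
Let $\G$ be a class of functions $\mathcal W\to[-B,B]$, let $\bm w\in\mathcal W^N$,
and let $2\Rad_N(\G)<\epsilon\le2B$. Then
\[
\log\mathcal N_\infty(\epsilon,\G,\bm w)\le
\frac{4N\,\Rad_N(\G)^2}{\epsilon^2}\log\frac{2eBN}{\epsilon}.
\]
\end{theorem}

That proof then uses a covering lemma for empirically localised loss classes,
Dudley's inequality, Bousquet's theorem and Bernstein's inequality. Bousquet's
theorem in turn rests on concentration for suprema of empirical processes, on
peeling, and on fixed points of sub-root functions.
Proposition~\ref{prop:chain} replaces all of these steps.

Part (a) of Theorem~\ref{thm:sqrt} dispenses with Theorem~\ref{thm:sst} as well,
and uses nothing deeper than Hoeffding's inequality for random signs. It gives
Theorem~\ref{thm:main} with numerical constants whenever $m\nu\le\log(e\beta N)$,
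for example when $1-2\theta\ge\nu/\log(e\beta N)$. For each fixed $\theta<1/2$ it
gives more: at the price of a constant depending on $\theta$, it replaces
$\log^{3/2}(e\beta N)$ by $\nu\log^{1/2}(eN)$. For $\theta$ at or very near $1/2$,
however, part (a) falls short of Theorem~\ref{thm:main} by a factor of order at
most $\nu$ multiplying $R$. We quote Theorem~\ref{thm:sst} only to remove this
factor.

We separate the two parts because we have a reservation about
Theorem~\ref{thm:sst}. It is derived in \cite[Appendix A]{SST} by bounding
sup-norm entropy in terms of the fat-shattering dimension. A bound of that kind,
linear in the dimension and with a single logarithm, is stated as a conjecture in
\cite[after (1.4)]{RV}, and we know of no proof of it. Foster and Rakhlin
\cite{FR} follow the same route using \cite{RV}, and obtain every logarithmic
exponent strictly above $3/2$. The single-logarithm bound of \cite{Aiyer} is
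stated with a constant that may depend on the dimension. Thus, for this last
factor $\nu$, our proof rests on the same published statement as the proof in
\cite{RK}, and we have not verified that statement independently. Part (a) is
unaffected.

\subsection{A chaining inequality for the square root of the risk}

We summarise the size of $\F$ by a single number.

\begin{defn}[Entropy radius]
A number $\rho\ge0$ is an \emph{entropy radius} for $\F$ if the following holds
for all $x_1,\dots,x_n\in\X$ and all $\xi>0$ with $\xi\ge\rho$. The class $\F$ can
be partitioned into at most $\exp(n\rho^2/\xi^2)$ cells, such that
$\max_{i\in[n]}\|f(x_i)-f'(x_i)\|_\infty\le\xi$ whenever $f$ and $f'$ share a cell.
\end{defn}

\begin{prop}\label{prop:chain}
Let $\loss$ be $(\lambda,\theta)$-self-bounding Lipschitz, let $\rho$ be an
entropy radius for $\F$, let $\delta\in(0,1)$, and define $\alpha>0$ by
\[
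\alpha^2=(\lambda m\rho)^{\frac1{1-\theta}}+\frac{b\log(4/\delta)}n .
\]
With probability at least $1-\delta$, every $f\in\F$ satisfies
$\bigl|\risk(f)^{1/2}-\emp(f)^{1/2}\bigr|\le54\alpha$.
\end{prop}

The proof uses the ghost sample of Vapnik and Chervonenkis \cite{VC} and the
chaining method of Dudley \cite{Dudley}. As in bracketing arguments, we represent
each cell by its lower envelope. Every link in the chain of $f$ is then bounded
pointwise by a multiple of the square root of the loss of $f$ itself. This is why
no localisation is needed.

\begin{proof}
We may assume that $\alpha\le\sqrt b$, since both risks lie in $[0,b]$. Let
$Z_1',\dots,Z_n'$ be a second independent sample, with empirical risk $\emp'$, and
let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. In Steps 1 and 2 we
condition on both samples, and regard all functions as functions on the $2n$
sample points. Put $h_f(x,y)=\sqrt{\loss(f(x),y)}$ and
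\[
D(g)=\frac1n\sum_{i\in[n]}\sigma_i\bigl(g(Z_i)-g(Z_i')\bigr),\qquad
\|g\|^2=\frac1n\sum_{i\in[n]}\bigl(g(Z_i)^2+g(Z_i')^2\bigr).
\]
For any fixed $g$ and $u>0$, the Cauchy--Schwarz and Hoeffding inequalities give
\begin{equation}\label{eq:hoeffding}
|D(g)|\le\sqrt2\,\|g\|,\qquad
\Prob_\sigma\Bigl(|D(g)|>2\|g\|\sqrt{u/n}\Bigr)\le2e^{-u}.
\end{equation}

\emph{Step 1: approximation from below.}
Let $\epsilon_k=2^{-k}\sqrt b$, and let $K\ge0$ be the largest integer with
$\epsilon_K\ge\alpha$. Then $\epsilon_K<2\alpha$. Also $K\le\log(en)$, because
$\alpha^2\ge b/n$. For $k\in[K]$ put
\[
\xi_k=\epsilon_k^{2-2\theta}/\lambda,\qquad H_k=2n\rho^2/\xi_k^2 .
\]
Since $\alpha^{2-2\theta}\ge\lambda m\rho$, we have $\xi_k\ge\rho$. Partition $\F$
at scale $\xi_k$ for each of the two samples, and take the common refinement. It
has at most $e^{H_k}$ cells. Let $h_{f,k}$ be the pointwise infimum of $h_{f'}$
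over all $f'$ in the cell of $f$, and let $h_{f,0}=0$. By Lemma~\ref{lem:holder}
for $k\ge1$, and by $h_f\le\sqrt b$ for $k=0$,
\[
0\le h_{f,k}\le h_f\le h_{f,k}+\epsilon_k\qquad(0\le k\le K).
\]
In particular $|h_{f,k}-h_{f,k-1}|\le2\epsilon_k$ and $h_{f,k}+h_{f,k-1}\le2h_f$.
So the links $g_{f,k}=h_{f,k}^2-h_{f,k-1}^2$ and the remainder
$r_f=h_f^2-h_{f,K}^2$ satisfy, pointwise,
\begin{equation}\label{eq:links}
h_f^2=r_f+\sum_{k\in[K]}g_{f,k},\qquad
|g_{f,k}|\le4\epsilon_kh_f,\qquad |r_f|\le4\alpha h_f .
\end{equation}

\emph{Step 2: a union bound.}
As $f$ varies, $g_{f,k}$ ranges over at most $e^{2H_k}$ functions. Apply
\eqref{eq:hoeffding} to each of them with $u_k=2H_k+k+\log(4/\delta)$. The total
failure probability is at most $\sum_{k\ge1}e^{-k}\delta/2\le\delta/2$. When no
failure occurs, \eqref{eq:links} shows that every $f\in\F$ satisfies
\[
|D(h_f^2)|\le\|h_f\|\Bigl(4\sqrt2\,\alpha+8\sum_{k\in[K]}\epsilon_k\sqrt{u_k/n}\Bigr).
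\]
We split the sum using $\sqrt{u_k}\le\sqrt{2H_k}+\sqrt{k+\log(4/\delta)}$. Since
$\epsilon_k\ge2^{K-k}\alpha$,
\[
\sum_{k\in[K]}\epsilon_k\sqrt{\frac{2H_k}n}
=2\lambda\rho\sum_{k\in[K]}\epsilon_k^{2\theta-1}
\le2\lambda\rho\,\alpha^{2\theta-1}\sum_{l=0}^{K-1}2^{-l(1-2\theta)}
\le4\lambda m\rho\,\alpha^{2\theta-1}\le4\alpha .
\]
Here the geometric sum is at most $K$, and it is at most $2/(1-2\theta)$ because
$1-2^{-s}\ge s/2$ on $[0,1]$. For the other part, $\log(4/\delta)\ge1$ and
Jensen's inequality give
\[
\sum_{k\in[K]}\epsilon_k\sqrt{\frac{k+\log(4/\delta)}n}
\le\alpha\sum_{k\ge1}2^{-k}\sqrt{k+1}\le\sqrt3\,\alpha .
\]
As $4\sqrt2+8(4+\sqrt3)<52$, with probability at least $1-\delta/2$ we have
$|D(h_f^2)|\le52\alpha\|h_f\|$ for all $f\in\F$.

\emph{Step 3: removing the signs and the second sample.}
Exchange $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$. This preserves the law of the
two samples and the value of $\|h_f\|^2=\emp(f)+\emp'(f)$, and it turns
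$\emp(f)-\emp'(f)$ into $D(h_f^2)$. Since
$\|h_f\|\le\emp(f)^{1/2}+\emp'(f)^{1/2}$, Step 2 yields
\begin{equation}\label{eq:double}
\Prob\Bigl(\exists f\in\F:\
\bigl|\emp(f)^{1/2}-\emp'(f)^{1/2}\bigr|>52\alpha\Bigr)\le\delta/2 .
\end{equation}
For a fixed $f$ with $\risk(f)>0$,
\[
\E\bigl(\emp'(f)^{1/2}-\risk(f)^{1/2}\bigr)^2
\le\frac{\operatorname{Var}\emp'(f)}{\risk(f)}\le\frac bn\le\alpha^2,
\]
and the left-hand side is zero if $\risk(f)=0$. By Markov's inequality,
$|\emp'(f)^{1/2}-\risk(f)^{1/2}|\le2\alpha$ with probability at least $1/2$.

Now condition on a first sample for which some $f$ violates the conclusion of the
proposition, and apply the last estimate to that $f$. The event in
\eqref{eq:double} then has conditional probability at least $1/2$. Hence such
first samples have probability at most $\delta$.
\end{proof}

\section{Entropy from Rademacher complexity}

It remains to find an entropy radius.

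\begin{prop}\label{prop:entropy}
The number $\rho=\kappa\sqrt{q\log(eN)}\,R$ is an entropy radius for $\F$
\textup{(a)} when $\kappa=50\nu$, and \textup{(b)} given Theorem~\ref{thm:sst},
when $\kappa=6$.
\end{prop}

Part (a) rests on a counting lemma. Let $U\subseteq\mathbb Z^N$ be finite, let
$S\subseteq[N]$, and let $c\in\mathbb Z^S$. We say that $U$ \emph{shatters} the
pair $(S,c)$ if for every $s\in\{-1,1\}^S$ there is a $u\in U$ with
$s_j(u_j-c_j)\ge1$ for all $j\in S$. Let $\sh(U)$ be the number of shattered
pairs. Every non-empty $U$ shatters the pair with $S=\emptyset$.

The lemma and its proof are a sup-norm version of \cite[Theorem 3.1]{RV}, which
builds on \cite{ABCH,MV}. Working in the lattice and in the sup-norm reduces the
argument to a single induction.

\begin{lemma}\label{lem:count}
Let $U\subseteq\mathbb Z^N$ be finite and non-empty, with $\|u-u'\|_\infty>2\nu$
for all distinct $u,u'\in U$. Then $\sh(U)\ge\sqrt{|U|}$.
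\end{lemma}

\begin{proof}
We use induction on $|U|$, the case $|U|=1$ being clear. Let $|U|\ge2$ and let $u$
be uniformly distributed on $U$. We claim that there are $j\in[N]$ and
$a\in\mathbb Z$ for which the subsets $U_-=\{u_j<a\}$ and $U_+=\{u_j>a\}$ of $U$
are both non-empty and satisfy $\sqrt{\Prob(U_-)}+\sqrt{\Prob(U_+)}\ge1$.

Suppose not. Then for all $j$ and $a$,
\[
\Prob(u_j\ge a+1)\le\Prob(u_j\ge a)^2 .
\]
Indeed, this is trivial if $U_-$ or $U_+$ is empty, and otherwise
$\sqrt{\Prob(U_+)}<1-\sqrt{\Prob(U_-)}\le1-\Prob(U_-)$. Let $\mu_j$ be an integer
median of $u_j$. Starting from $\Prob(u_j\ge\mu_j+1)\le1/2$ and squaring $\nu$
times, we get $\Prob(u_j>\mu_j+\nu)\le2^{-2^\nu}\le1/(8N)$. By symmetry the same
bound holds for $\Prob(u_j<\mu_j-\nu)$. So at least three quarters of the points
of $U$, and hence at least two of them, satisfy $\|u-\mu\|_\infty\le\nu$. This
contradicts the separation of $U$ and proves the claim.

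Take $j$ and $a$ as in the claim. Any pair shattered by $U_-$ or by $U_+$ is
shattered by $U$. Suppose that $(S,c)$ is shattered by both. Then $j\notin S$,
since otherwise we would have both $c_j<a$ and $c_j>a$. Adjoining $j$ to $S$ with
$c_j=a$ gives a pair that is shattered by $U$ but by neither $U_-$ nor $U_+$, and
different pairs $(S,c)$ give different new pairs. Therefore
\[
\sh(U)\ge\sh(U_-)+\sh(U_+)\ge\sqrt{|U_-|}+\sqrt{|U_+|}\ge\sqrt{|U|}.\qedhere
\]
\end{proof}

We bound the size of a shattered set by repeating its points, as in
\cite[Appendix A]{SST}. If $W$ is a sum of $r\ge1$ independent uniform signs, then
$\E|W|\ge1$ by Jensen's inequality. Moreover $\E|W|\ge\sqrt{r/3}$, by H\"older's
inequality together with $\E W^2=r$ and $\E W^4\le3r^2$.

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $\G$ be obtained from $\Pi\circ\F$ by subtracting the pointwise infimum of the
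class from each member. This changes neither distances nor Rademacher complexity.
Taking all $N$ points equal to $w$ in the definition of $R$ gives
$NR\ge\frac12\sup_{g\in\G}g(w)\,\E|W|$, where $W$ is a sum of $N$ signs. So the
functions in $\G$ take values in $[0,2NR]$. If $R=0$ then one cell always
suffices, so assume that $R>0$. Fix $x_1,\dots,x_n$ and $\xi\ge\rho$, and list the
$N$ pairs $(x_i,l)$, $i\in[n]$, $l\in[q]$, as $\bm w=(w_1,\dots,w_N)$.

\emph{Part (a).}
Put $\eta=\xi/(4\nu+2)$. Since $\nu\ge2$, we have $\eta\ge\xi/(5\nu)\ge2R$. Round
each $g\in\G$ to the vector
\[
u(g)=\bigl(\lfloor g(w_j)/\eta\rfloor\bigr)_{j\in[N]}\in\{0,\dots,N\}^N .
\]
Let $U$ be a maximal set of such vectors with pairwise sup-distances greater than
$2\nu$. Assign each $g$ to a point of $U$ within distance $2\nu$ of $u(g)$. This
gives $|U|$ cells, each of diameter at most $(4\nu+1)\eta\le\xi$ on $\bm w$.

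Suppose that $U$ shatters $(S,c)$, and let $d=|S|\ge1$. For each
$s\in\{-1,1\}^S$ there is then a $g\in\G$ with
\[
s_j\bigl(g(w_j)-\eta(c_j+\tfrac12)\bigr)\ge\eta/2\qquad(j\in S).
\]
Form a sequence of length $N$ that consists of one block of copies of $w_j$ for
each $j\in S$, with every block of length at least
$\lfloor N/d\rfloor\ge N/(2d)$. Let $W_j$ be the sum of the random signs in block
$j$. Using $\E W_j=0$, and then choosing $s_j$ so that $s_jW_j=|W_j|$, we find
\[
NR\ge\E\sup_{g\in\G}\sum_{j\in S}W_j\bigl(g(w_j)-\eta(c_j+\tfrac12)\bigr)
\ge\frac\eta2\sum_{j\in S}\E|W_j|\ge\frac\eta2\sqrt{\frac{Nd}6}.
\]
Hence $d\le d_*:=\lfloor24NR^2/\eta^2\rfloor$.

A shattered pair has $1\le c_j\le N-1$ for all $j\in S$. It is therefore
determined by a set of at most $d_*$ of the $N(N-1)$ possible values of $(j,c_j)$.
This gives $\sh(U)\le(1+N(N-1))^{d_*}\le N^{2d_*}$. By Lemma~\ref{lem:count},
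\[
\log|U|\le4d_*\log N\le\frac{96\,(5\nu)^2\,nqR^2\log N}{\xi^2}
\le\frac{n\rho^2}{\xi^2}.
\]

\emph{Part (b).}
Put $B=2NR$ and $\epsilon=\xi/2\ge3R$. If $\epsilon>2B$ then one cell suffices.
Otherwise Theorem~\ref{thm:sst} applies to $\G$, and
$\log(2eBN/\epsilon)\le2\log(eN)$. A smallest $\epsilon$-cover gives a partition
into cells of diameter at most $\xi$. The logarithm of the number of cells is at
most $32NR^2\log(eN)/\xi^2\le n\rho^2/\xi^2$.
\end{proof}

\section{Conclusions}

A self-bounding Lipschitz loss has a H\"older continuous square root. Once this
square root is chained from below, optimistic bounds follow from a union bound,
and the guarantee for empirical risk minimisation holds on the same event. The
argument is self-contained apart from a factor of order $\log\log(nq)$ near
$\theta=1/2$. That factor comes from the separation $2\nu$ in
Lemma~\ref{lem:count}, and we do not know how to remove it without quoting
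Theorem~\ref{thm:sst}.

\appendix

\section{The proofs of Theorems~\ref{thm:main} and~\ref{thm:sqrt}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Apply Proposition~\ref{prop:chain} with the entropy radius from the corresponding
part of Proposition~\ref{prop:entropy}. Then $\alpha^2=\gamma_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\kappa m\le A\log(e\beta N)$ for some $A\ge4$. We have
$1/(1-\theta)\le2$, and $\log(4/\delta)\le15(\log(1/\delta)+\log\log n)$ for
$n\ge3$. Hence $\gamma_\kappa\le A^2\Gamma$. Put $\Delta=54A\sqrt\Gamma$. On the
event \eqref{eq:sqrt}, every $f\in\F$ satisfies
$\risk(f)^{1/2}\le\emp(f)^{1/2}+\Delta$. On the same event,
\[
\risk(\hat f)^{1/2}\le\emp(\hat f)^{1/2}+\Delta
\le\emp(f^*)^{1/2}+\Delta\le\risk(f^*)^{1/2}+2\Delta .
\]
Squaring gives the two assertions, with $C_0=(54A)^2$ and $C_1=(108A)^2$.

Since $m\le\log(en)\le\log(e\beta N)$, Theorem~\ref{thm:sqrt}(b) allows $A=6$ for
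all values of the parameters, which proves the theorem. If instead we use only
Theorem~\ref{thm:sqrt}(a), we may take $A=50$ when $m\nu\le\log(e\beta N)$,
$A=100/(1-2\theta)$ when $\theta<1/2$, and $A=50\nu$ in every case.
\end{proof}

\end{document}
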